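# Polynomial-Time Inverse Reinforcement Learning from Perturbed and Incomplete Demonstrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In inverse reinforcement learning (IRL), a reward with few parameters should carry the demonstrator's behavior over to states that were never demonstrated. This paper determines how far it can do so in polynomial time. We consider a known Markov decision problem with $n$ states, a reward linear in $d$ features, and demonstrations at uniformly sampled states. With unlimited time, $\tilde O(d)$ Boltzmann-perturbed actions suffice, whereas the tabular closed-form solution needs order $n$. For every fixed horizon $H$ and accuracy, we give a polynomial-time algorithm that needs only $O(n^{1-1/H}d^{1/H})$ samples, perturbed or optimal. The exponent $1/H$ is best possible if local pseudorandom generators exist. In discounted problems a polynomial saving is available at every accuracy, but under the same assumption its exponent must vanish as the accuracy increases. We also show that, in acyclic problems where states are more likely to reveal their perturbed policy than to be unobserved, Gaussian elimination finds an optimal action at all but $O(d)$ states on average.

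## 1 Introduction

Inverse reinforcement learning seeks a reward function that explains observed behavior. Ng and Russell [16] described the rewards consistent with a complete optimal policy. Melo, Lopes and Ferreira [12] extended the description to perturbed and incomplete policies, and obtained closed-form solutions for the estimation problems of [15, 17]. Their solution uses one free reward per state-action pair. It works state by state, and so says nothing about undemonstrated states. They point out that the construction breaks down for restricted reward classes, although these are the classes that allow generalization. This leaves a basic question: *with a parameterized reward, how many states must be demonstrated before an efficient learner can fill in the rest?*

Later work gives efficient learners whose sample size does not depend on the number of states, but it requires the demonstrator's own trajectories or occupancy measure. This is true of apprenticeship learning [1, 20] and of recent results on offline imitation [14] and regularized IRL [19]. The sampling model of [12] instead labels independent, uniformly drawn states, so the demonstrator's feature expectations cannot be read from the data. Other work studies identifiability from complete policies [4], or estimates the set of feasible rewards at a cost polynomial in the number of states [13, 23]. Computational barriers to imitation are known for misspecified policy classes [18]. For the well-specified model of [12], we know of no earlier efficient learner with a sublinear guarantee, and of no matching barrier.

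In this paper we answer the question for linear rewards. Specifically,

- We give a polynomial-time learner that needs $O(n^{1-1/H}d^{1/H})$ samples in every problem of horizon $H$.
- We prove a lower bound with the same exponent, under a standard cryptographic assumption. It holds with two actions, even if the learner sees exact $Q$-values at the sampled states.
- For discounted problems and accuracy $\varepsilon$, we show that $1/H$ becomes $\Theta(1/\log(1/\varepsilon))$ when a sample reveals an optimal action or the perturbed policy. When it reveals one perturbed action, the exponent is still positive and still tends to zero.
- We extend the closed-form solution of [12] to linear rewards in acyclic problems, and bound the number of states that it leaves undetermined.

Several of our tools have precedents. Building trajectories from isolated transitions appears in [7], backward policy search in [2], and online updates for inverse optimization and generalized linear models in [3, 11]. The new algorithmic step is to turn each state used by an artificial trajectory into an additional parameter, while keeping the parameters fewer than the examples at every depth. The lower bound uses the tree construction of [9], and follows earlier uses of cryptography to limit efficient learning [5, 6].

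## 2 Background

We first fix notation and state the assumption used in the lower bound.

### 2.1 Markov Decision Problems

A Markov decision problem (MDP) is a tuple $(\mathcal X,\mathcal A,\mathsf P,r,\gamma)$ with $n$ states and $k\ge2$ actions. The probabilities $\mathsf P(x,a,\cdot)$ may sum to less than one, in which case the missing mass ends the episode. We consider two settings.

- *Horizon $H$:* no episode contains more than $H$ actions, and $\gamma\in(0,1]$. We put $L=H$.
- *Discounted:* the transitions are arbitrary, and $\gamma\in(0,1)$. We put $L=1/(1-\gamma)$.

Rewards lie in $[0,1]$. The optimal values satisfy
$$Q^*(x,a)=r(x,a)+\gamma\sum_y\mathsf P(x,a,y)V^*(y),\qquad V^*(x)=\max_aQ^*(x,a).$$
The *gap* of an action is $g(x,a)=V^*(x)-Q^*(x,a)$. Both $V^*$ and $g$ take values in $[0,L]$.

### 2.2 Local Pseudorandom Generators

**Assumption 1.** *For every integer $j\ge1$ there are a constant $t\ge2$ and functions $\mathsf G:\{0,1\}^\lambda\to\{0,1\}^{\lambda^{j+1}}$, one for each large $\lambda$, with two properties. Each output bit depends on $t$ input bits. Circuits of size polynomial in $\lambda$ distinguish the image of a uniform seed from a uniform string with advantage $o(1)$.*

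This is the usual assumption of polynomial-stretch generators in $\mathrm{NC}^0$, for which Goldreich's function [8] is the standard candidate. See [5, 10] for discussion. None of our upper bounds uses it.

## 3 Inverse Reinforcement Learning

In this section we define the learning problem and recall the two baselines between which our result falls.

### 3.1 Demonstrations and Loss

The learner knows $\mathsf P$, $\gamma$ and features $\phi(x,a)\in\mathbb R^d$ with $\|\phi(x,a)\|_2\le1$. The reward is $r(x,a)=\langle\theta,\phi(x,a)\rangle$ for an unknown $\theta$ with $\|\theta\|_2\le\sqrt d$. For a known $\eta>0$, the *perturbed policy* is
$$\pi_\eta(x,a)=\frac{e^{\eta Q^*(x,a)}}{\sum_be^{\eta Q^*(x,b)}}.$$

A demonstration consists of $N$ independent uniform states, each with a label. We treat the three kinds of label that occur in [12]:

- **(S)** an action sampled from $\pi_\eta(x,\cdot)$;
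- **(O)** an action sampled from a fixed optimal policy;
- **(P)** the distribution $\pi_\eta(x,\cdot)$ itself.

A label of kind (P) reveals an optimal action, so upper bounds for (O) also apply to (P).

The learner returns an action $b(x)$ for every state. Its loss is the average gap,
$$\mathcal E(b)=\frac1n\sum_xg(x,b(x)).$$
It may equivalently return the tabular reward that is $1$ on these actions and $0$ elsewhere. We use this loss because the return of $b$ cannot be controlled with $o(n)$ samples: all trajectories might pass through one unsampled state that has a feature of its own. "Polynomial time" means polynomial in the size of the explicitly given MDP, so planning itself is easy.

### 3.2 The Tabular Solution

Put $K=k(L+1/\eta)$, and let $a^*$ be optimal at $x$. Since $\pi_\eta(x,a^*)\ge1/k$ and $1-e^{-u}\ge u/(1+u)$ for $u\ge 0$,
$$\pi_\eta(x,a^*)-\pi_\eta(x,b)=\pi_\eta(x,a^*)\big(1-e^{-\eta g(x,b)}\big)\ge g(x,b)/K.$$
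Hence, if $b$ maximizes an estimate $\hat\pi(x,\cdot)$, then
$$g(x,b)\le2K\,\|\hat\pi(x,\cdot)-\pi_\eta(x,\cdot)\|_\infty.\tag{1}$$

The closed form of [12] sets $Q=\eta^{-1}\ln\hat\pi$ with $\hat\pi$ the empirical policy, and so selects a most frequent action. With $m$ samples at $x$, the expected Euclidean error of $\hat\pi(x,\cdot)$ is at most $1/\sqrt m$. The expected gap is therefore at most $2K/\sqrt m$. It follows that $O(n)$ samples give any fixed accuracy, and the same clearly holds for (O).

### 3.3 Estimation with Unlimited Time

Each $\ln\pi_\eta(x,a)$ is $2\eta L$-Lipschitz in $\theta$. Cover the parameter ball by a net of mesh $1/(2\eta LN)$ and log-cardinality at most $d\ln(1+4\eta LN\sqrt d)$. The Bayes predictor with a uniform prior on the net has cumulative log-loss exceeding that of $\pi_\eta$ by at most this quantity plus one. At a uniformly random time, its expected Kullback–Leibler divergence is thus $\tilde O(d/N)$, as in [22].

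By Pinsker's inequality and (1), $\tilde O(K^2d/\varepsilon^2)$ labels of kind (S) give expected loss $\varepsilon$. Any dependence on $n$ for these labels is therefore a computational cost.

## 4 Characterization of the Demonstration Size

We state the main result, describe and analyze the algorithm, and prove the lower bound. We then return to the closed-form solution of [12].

### 4.1 The Saving Exponent

**Definition 2 (Saving exponent).** *Fix $k$, $\eta$, $\gamma$, the kind of label, and the horizon if there is one. For $\varepsilon\in(0,1)$, let $c(\varepsilon)$ be the supremum of those $c\in[0,1]$ for which some polynomial-time learner has expected loss at most $\varepsilon$ from $O\big(n(d/n)^c\big)$ samples, on all problems with $d\le n$.*

The value $c=0$ corresponds to the tabular solution, and $c=1$ to $O(d)$ samples.

**Theorem 3.** *The lower bounds on $c$ below are unconditional. The upper bounds on $c$ hold under Assumption 1.*

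1. *For horizon $H$ and each kind of label, $c(\varepsilon)\ge1/H$ for every $\varepsilon$, and*
$$\lim_{\varepsilon\to0}c(\varepsilon)=\frac1H.$$
2. *For discounted problems with labels (O) or (P), $c(\varepsilon)=\Theta(1/\log(1/\varepsilon))$ as $\varepsilon\to0$. The same holds for (S) if $12k\gamma<1$.*
3. *For discounted problems with labels (S) and any $\gamma$,*
$$\Omega\big(\varepsilon^2/\log(1/\varepsilon)\big)\le c(\varepsilon)\le O\big(1/\log(1/\varepsilon)\big).$$

The proof is completed in Section 4.4.

### 4.2 The Algorithm

Suppose a fraction $p$ of the states is labeled. A simulated trajectory can then be extended by a demonstrated action with probability $p$. Of $n$ attempts, about $np^H$ reach depth $H$, and this exceeds $d$ when $p>(d/n)^{1/H}$.

The difficulty is that trajectories merge, so that one unlabeled state can block all of them. We therefore use each state at most once per depth, and afterwards treat its optimal value as a new unknown. Thinning the trajectories by a factor $\alpha$ at each step keeps these unknowns fewer than the examples available to learn them.

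The parameters are a depth $H$ (the horizon, if there is one), a number $\alpha\in(0,1]$ and an integer $m\ge1$. Set
$$\rho=\Big(\frac d{\alpha n}\Big)^{1/H},\qquad p=\frac\rho\alpha,\qquad T=\lceil\alpha n\rceil,\qquad N=\big\lceil4mHn\,p^{1/m}\big\rceil.\tag{2}$$
We assume $N\le n$, which gives $\rho\le p\le p^{1/m}\le1/4$. Note also that $N\ge4np\ge4/\alpha$.

**The table.** Draw $N'$ from the Poisson law with mean $N/2$, and give up if $N'>N$. By Chernoff's bound this has probability at most $e^{-N/6}\le2\alpha$. We analyze the ideal run in which $N'$ samples are always available, and add $2L\alpha$ to its loss.

Assign each of the $N'$ samples to one of $mH$ rows at random. The cells, indexed by row and state, receive independent Poisson numbers of samples. Each is nonempty with probability at least $1-\exp(-2p^{1/m})\ge p^{1/m}$. Keep the first action in each cell, and erase cells at random to make this probability exactly $p^{1/m}$.

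Now merge the rows in groups of $m$. A merged cell holds a most frequent action of its $m$ cells if all are nonempty, and is empty otherwise. The result is a table of independent cells $(h,x)$, $1\le h\le H$. Each is nonempty with probability $p$, and then holds an action with some law $\pi(x,\cdot)$. If $m=1$, then $\pi$ is the demonstrator's policy.

**The rounds.** For each depth $h$ we keep a set $F_h\subseteq\mathcal X$, initially empty, and a vector $w_h\in\mathbb R^d\times\mathbb R^{\mathcal X}$, initially zero. Put $F_{H+1}=\emptyset$ and $\Psi_{H+1}=0$, and let $\mathbf 1_x$ be the unit vector of state $x$.

Each of $T$ rounds begins by computing, for $h=H,\dots,1$,
$$\begin{aligned}
\psi_h(x,a)&=(\phi(x,a),0)+\gamma\sum_y\mathsf P(x,a,y)\Psi_{h+1}(y),\\
b_h(x)&\in\arg\max_a\langle w_h,\psi_h(x,a)\rangle,\\
\Psi_h(x)&=\begin{cases}(0,L\mathbf 1_x)&\text{if }x\in F_h,\\ \psi_h(x,b_h(x))&\text{otherwise.}\end{cases}
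\end{aligned}$$
It also fixes distributions $\sigma_h(x,\cdot)$. In the *greedy version*, $\sigma_h(x,\cdot)$ is the point mass at $b_h(x)$. In the *soft version*, $\sigma_h(x,a)\propto\exp(\eta\langle w_h,\psi_h(x,a)\rangle)$.

The round then draws $x_1$ uniformly and does the following for $h=1,\dots,H$.

1. If $x_h\in F_h$, end the round.
2. Add $x_h$ to $F_h$ and open cell $(h,x_h)$. If it is empty, end the round. Otherwise call its action $a_h$.
3. Draw $a'\sim\sigma_h(x_h,\cdot)$, put $\chi=\psi_h(x_h,a')-\psi_h(x_h,a_h)$, and replace $w_h$ by $w_h-\frac{\sqrt\alpha}{2L}\chi$.
4. With probability $1-\alpha$, end the round. Otherwise draw $x_{h+1}$ from $\mathsf P(x_h,a_h,\cdot)$, ending the round if the episode ends.

The output is the map $b_1$ of a uniformly random round. A round costs one backward pass through the MDP, so the algorithm runs in polynomial time.

### 4.3 Analysis of the Algorithm

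Let $w^*=(\theta,V^*/L)$. At the start of a round, define
$$\delta_h(x)=V^*(x)-\langle w^*,\Psi_h(x)\rangle,\qquad\Delta_h(x,a)=Q^*(x,a)-\langle w^*,\psi_h(x,a)\rangle.$$
Then $\delta_h=0$ on $F_h$, and
$$\begin{aligned}
\Delta_h(x,a)&=\gamma\sum_y\mathsf P(x,a,y)\delta_{h+1}(y),\\
\delta_h(x)&=g(x,b_h(x))+\Delta_h(x,b_h(x))\qquad(x\notin F_h).
\end{aligned}\tag{3}$$
Since $\delta_{H+1}=V^*\ge0$, all of these quantities are nonnegative.

Let $X_1,X_2,\dots$ follow $\pi$ from a uniform initial state. With the sets $F_h$ fixed at their values at the start of the round, put
$$\mu_h(x)=\mathbb P[X_h=x,\ X_1\notin F_1,\dots,X_h\notin F_h],\qquad\mu_h[f]=\sum_x\mu_h(x)f(x).$$
For any $f$ that vanishes on $F_{h+1}$,
$$\sum_{x,a,y}\mu_h(x)\pi(x,a)\mathsf P(x,a,y)f(y)=\mu_{h+1}[f].\tag{4}$$
If the horizon is $H$, then $\mu_{H+1}=0$. Finally, let
$$R_h(x)=\sum_a\big(\sigma_h(x,a)-\pi(x,a)\big)\langle w_h-w^*,\psi_h(x,a)\rangle.$$
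Expectations of these quantities refer to the start of the output round.

**Lemma 4.** *In both versions, $\mathbb E\,\mu_h[R_h]\le5L\sqrt\alpha$ for every $h\le H$. The expected loss is at most $\mathbb E\,\mu_1[\delta_1]+3L\alpha$.*

*Proof:* The cells opened so far are exactly those $(h,x)$ with $x\in F_h$. Given the past, the other cells remain independent with their original law. A round therefore updates $w_h$ at the pair $(x,a)$ with conditional probability
$$p\rho^{h-1}\mu_h(x)\pi(x,a).$$
Put $M=Tp\rho^{h-1}=T\rho^h/\alpha$. The expected number of updates of $w_h$ is at most $M$. Summing over these updates,
$$\mathbb E\sum\langle w_h-w^*,\chi\rangle=M\;\mathbb E\,\mu_h[R_h].\tag{5}$$

Let $u$ agree with $w^*$ on the first $d$ coordinates and on the states that belong to $\bigcup_{j>h}F_j$ at the end of the run, and let it vanish elsewhere. Every $\chi$ used at depth $h$ is supported on these coordinates, so $\langle w^*,\chi\rangle=\langle u,\chi\rangle$. A round enlarges $F_j$ with probability at most $\rho^{j-1}$, and $d=\alpha n\rho^H\le T\rho^h$. Hence
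$$\mathbb E\|u\|_2^2\le d+\sum_{j>h}T\rho^{j-1}\le3T\rho^h=3\alpha M.$$

The first block of $\psi_h$ is an expected discounted sum of features. The second is $L$ times a subprobability vector. Each has norm at most $L$, so $\|\chi\|_2^2\le8L^2$. Expanding $\|w_h-u\|_2^2$ at each update and telescoping gives, on every run,
$$\sum\langle w_h-u,\chi\rangle\le\frac L{\sqrt\alpha}\|u\|_2^2+\frac{\sqrt\alpha}{4L}\sum\|\chi\|_2^2.$$
The right side has expectation at most $5L\sqrt\alpha\,M$. With (5), this proves the first claim.

For the second, $|F_1|\le T-1\le\alpha n$ at the start of every round. Outside $F_1$ we have $g(x,b_1(x))\le\delta_1(x)$ by (3). The ideal run thus has loss at most $\mu_1[\delta_1]+L\alpha$, and giving up adds at most $2L\alpha$. □

#### Optimal or Repeated Actions Observed

**Theorem 5.** *Run the greedy version with $\sqrt\alpha=\varepsilon/(24L^2)$. In the discounted setting take $H=\lceil L\ln(3L/\varepsilon)\rceil$. Take $m=1$ for labels (O), and $m=\lceil(6KL/\varepsilon)^2\rceil$ for labels (S). Then the expected loss is at most $\varepsilon$.*

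*Proof:* Let $\xi=\max_x\sum_a\pi(x,a)g(x,a)$. For (O), $\xi=0$. For (S), Section 3.2 gives $\xi\le2K/\sqrt m\le\varepsilon/(3L)$.

Since $b_h(x)$ is greedy for $w_h$, the contribution of $w_h$ to $R_h(x)$ is nonnegative. For $x\notin F_h$, it follows that
$$R_h(x)\ge\delta_h(x)-\sum_a\pi(x,a)\big[g(x,a)+\Delta_h(x,a)\big].$$
By (3) and (4),
$$\mu_h[\delta_h]\le\mu_h[R_h]+\xi+\gamma\,\mu_{h+1}[\delta_{h+1}].$$
Iterating and applying Lemma 4 bounds the expected loss by
$$5L^2\sqrt\alpha+3L\alpha+L\xi+\gamma^H\,\mathbb E\,\mu_{H+1}[V^*].$$
The first two terms sum to at most $\varepsilon/3$, and the third is at most $\varepsilon/3$. The last is zero for horizon $H$, and at most $Le^{-H/L}\le\varepsilon/3$ in the discounted setting. □

For optimal actions and horizon $H$, this uses $\mathrm{poly}(H/\varepsilon)\,n^{1-1/H}d^{1/H}$ samples, whatever the number of actions.

#### Single Perturbed Actions Observed

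Waiting for $m$ samples at the same state divides the exponent by $m$. To avoid this loss, we must learn from single perturbed actions while the later decisions are still wrong. We measure the propagation of these errors with
$$\ell(u)=\frac{u^2}{1+u},\qquad u\ge0.$$
This function is convex and increasing. It satisfies $\ell(u)\le u(1-e^{-u})\le u$ and $\ell(u+v)\le2\ell(u)+2\ell(v)$.

**Lemma 6.** *In the soft version with $\pi=\pi_\eta$, every $x\notin F_h$ satisfies*
$$\ell(\eta\delta_h(x))\le4k\eta R_h(x)+12k\sum_a\pi(x,a)\,\ell(\eta\Delta_h(x,a)).$$

*Proof:* Drop $x$ and $h$ from the notation. Put $y_a=\ln(\sigma_a/\pi_a)$ and $z_a=\eta\Delta_a\ge0$. The numbers $\eta\langle w-w^*,\psi_a\rangle$ and $y_a+z_a$ differ by a constant independent of $a$. Thus
$$\eta R=\sum_a(\sigma_a-\pi_a)(y_a+z_a).$$
We claim that each action satisfies
$$(\sigma-\pi)(y+z)+3\pi\ell(z)\ge\tfrac12\big[\sigma\,\ell((y+z)^+)+\pi\,\ell(y^-)\big],\tag{6}$$
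where the superscripts denote positive and negative parts. There are three cases.

- Suppose $y\ge0$. Then $(\sigma-\pi)y=\sigma(1-e^{-y})y\ge\sigma\ell(y)$, and $(\sigma-\pi)z+\pi\ell(z)\ge\sigma\ell(z)$. The sum is at least $\sigma\ell(y+z)/2$.
- Suppose $y=-u<0$ and $u\ge2z$. Then $(y+z)^+=0$, and the first term of (6) is $\pi(1-e^{-u})(u-z)\ge\pi\ell(u)/2$.
- Suppose $y=-u<0$ and $u<2z$. The inequality $\tanh z\le z$ gives $1-e^{-2z}\le2z/(1+z)$, so $(1-e^{-u})z\le2\ell(z)$. The left side of (6) is then at least $\pi\ell(u)+\pi\ell(z)$, and $\pi\ell(z)\ge\sigma\ell((y+z)^+)$.

This proves (6). Now let $a^*$ be optimal and let $b=b_h(x)$. Since $\sigma_b\ge\sigma_{a^*}$,
$$\eta g(x,b)=\ln(\pi_{a^*}/\pi_b)\le y_b-y_{a^*}.$$
By (3), $\eta\delta\le(y_b+z_b)^++y_{a^*}^-$. Also $\sigma_b\ge1/k$ and $\pi_{a^*}\ge1/k$. Summing (6) over the actions therefore gives
$$\eta R+3\sum_a\pi_a\ell(z_a)\ge\frac1{2k}\big[\ell((y_b+z_b)^+)+\ell(y_{a^*}^-)\big]\ge\frac{\ell(\eta\delta)}{4k}.\qquad\square$$

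**Theorem 7.** *Put $\ell_0=\ell(\eta\varepsilon/2)$. Suppose that the horizon is $H$, or that $\eta L(12k\gamma)^H\le\ell_0/2$. With labels (S), $m=1$ and*
$$\sqrt\alpha=\frac{\ell_0}{4\eta L(12k)^H},$$
*the soft version has expected loss at most $\varepsilon$.*

*Proof:* Let $J_h=\mathbb E\,\mu_h[\ell(\eta\delta_h)]$. Convexity, $\ell(0)=0$ and (3) give
$$\ell(\eta\Delta_h(x,a))\le\gamma\sum_y\mathsf P(x,a,y)\,\ell(\eta\delta_{h+1}(y)).$$
Lemmas 4 and 6, together with (4), then yield
$$J_h\le20k\eta L\sqrt\alpha+12k\gamma J_{h+1}.$$
We have $J_{H+1}=0$ for horizon $H$, and $J_{H+1}\le\eta L$ in general. Under either hypothesis,
$$J_1\le2(12k)^H\eta L\sqrt\alpha+(12k\gamma)^HJ_{H+1}\le\ell_0.$$
By Jensen's inequality, $\mathbb E\,\mu_1[\delta_1]\le\varepsilon/2$. Since $\ell_0\le\eta\varepsilon/2$, we also have $3L\alpha\le\varepsilon/2$. Lemma 4 completes the proof. □

### 4.4 A Matching Lower Bound

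**Theorem 8.** *Fix $H,j\ge1$ and $\gamma\in(0,1]$, and suppose that Assumption 1 holds, with locality $t$ for this $j$. There is a sequence of two-action MDPs of horizon $H$, with $d/n\to0$, having the following property. Consider any polynomial-time learner that is told $Q^*(x,\cdot)$ at*
$$N\le\frac{n}{2^{t+3}H}\Big(\frac dn\Big)^{(1+1/j)/H}$$
*uniformly sampled states. On every sufficiently large member of the sequence, there is a $\theta$ for which its expected loss is at least*
$$\varepsilon_{H,j}=\frac18\Big(\frac\gamma{t2^t}\Big)^{H-1}.$$

*Proof:* Put $B=\lambda^j$, and let $D\ge1$ be any polynomially bounded function of $\lambda$. Take $D$ complete $B$-ary trees, with roots at level $1$ and leaves at level $H$. Each node $v$ has a seed $s_v\in\{0,1\}^\lambda$. Root seeds are independent and uniform. The seeds of the children of $v$ are the $B$ consecutive blocks of $\mathsf G(s_v)$.

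*Features.* One feature has weight $1$ and is used to pay known rewards. For each root $v$, index $i$ and bit $e$, another has weight $\mathbb 1[s_v(i)=e]$. Thus $d=2D\lambda+1$ and $\|\theta\|_2\le\sqrt d$.

*States.* An action is specified by a feature vector and a successor distribution, so actions can be averaged. For each node $v$ at level $h$, index $i$ and bit $e$, we construct an action $\mathrm{probe}(v,i,e)$ whose $Q^*$-value is
$$\beta_h+\kappa_h\mathbb 1[s_v(i)=e].\tag{7}$$
At a root, the probe uses the corresponding unit feature vector and ends the episode. So $\beta_1=0$ and $\kappa_1=1$.

Suppose the probes of a non-leaf $v$ at level $h$ are built, and put $\beta'=\beta_h+\kappa_h(1-1/t)$. Give $v$ one state for each output position $o$ of $\mathsf G$ and each assignment $\omega$ to the $t$ inputs of $o$. Action $1$ averages the $t$ probes that test the entries of $\omega$. Action $0$ pays $\beta'$ and ends the episode. The optimal value of this state is
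$$\beta'+\frac{\kappa_h}t\,\mathbb 1[s_v\text{ agrees with }\omega].$$

Consider the seed bit of a child that occupies output position $o$. Let $\Omega$ be the set of assignments for which this output equals $e$. The child's probe moves to each state $(v,o,\omega)$ with $\omega\in\Omega$ with probability $2^{-t}$, and pays $\gamma(1-2^{-t}|\Omega|)\beta'$. Exactly one of the $2^t$ assignments agrees with $s_v$, so (7) holds with
$$\beta_{h+1}=\gamma\beta',\qquad\kappa_{h+1}=\frac{\gamma\kappa_h}{t2^t}.$$
By induction $\beta_h+\kappa_h\le1$, so the rewards lie in $[0,1]$ and the features have norm at most $1$.

Each non-leaf has $S=2^t\lambda B$ states. Give each leaf $v$ also $S$ states, at each of which action $e$ is $\mathrm{probe}(v,1,e)$. The optimal action there is $s_v(1)$, and the other action has gap $\kappa_H=8\varepsilon_{H,j}$.

The MDP has horizon $H$, and its transitions and features do not depend on the seeds. At least half of its states belong to leaves. The $Q^*$-values at the states of any node $v$ are computable from $s_v$ alone.

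*Sample size.* We have $n\ge2^tD\lambda B^H$ and $d\le3D\lambda$, so $B^H\le n/d$. Hence
$$S=2^tB^{1+1/j}\le2^t(n/d)^{(1+1/j)/H},$$
and the hypothesis gives $N\le n/(8HS)$.

*Prediction.* Fix a leaf state $x$, and let $v_1,\dots,v_H$ be the path from a root to its node. These nodes own $HS$ states, so the sample meets them with probability at most $1/8$. Modify the learner so that it guesses at random on this event. The modified prediction at $x$ can be computed by a randomized polynomial-size circuit from the other root seeds and the seeds of the siblings of $v_2,\dots,v_H$.

For $h=1,\dots,H-1$ in turn, replace $\mathsf G(s_{v_h})$ by a uniform string. Just before replacement $h$, the seed $s_{v_h}$ is uniform, and it enters the experiment only through $\mathsf G(s_{v_h})$. By Assumption 1, each replacement changes the probability of predicting $s_{v_H}(1)$ by $o(1)$. This bound is uniform in $x$, since the worst $x$ can be built into the distinguishing circuit.

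After the last replacement, $s_{v_H}(1)$ is a fair bit independent of the prediction. The original learner therefore errs at $x$ with probability at least $1/2-1/8-o(1)\ge1/4$. Its expected loss, averaged over the root seeds, is at least $\kappa_H/8$. □

By varying $D$, one obtains this bound for $d=\Theta(n^\zeta)$ with any $\zeta\in[1/(jH+1),1)$.

*Proof of Theorem 3:* In (2), $N=O\big(n(d/n)^{1/(mH)}\big)$, with a constant independent of $n$ and $d$. If this $N$ exceeds $n$, then $d/n$ is bounded below, and the tabular solution attains the same order. Theorems 5 and 7 therefore give $c(\varepsilon)\ge1/(mH)$ for their choices of $m$ and $H$. In the discounted setting, both permit $H=O(\log(1/\varepsilon))$, the latter when $12k\gamma<1$. This proves all the lower bounds on $c$.

Each kind of label can be simulated from $Q^*(x,\cdot)$, and duplicating an action extends Theorem 8 to any $k$. Thus
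$$c(\varepsilon)\le\frac{1+1/j}H\qquad\text{whenever }\varepsilon<\varepsilon_{H,j}.$$
For part 1, let $j\to\infty$. For parts 2 and 3, take $j=1$ and the largest $H$ with $\varepsilon<\varepsilon_{H,1}$. This $H$ is $\Theta(\log(1/\varepsilon))$. □

### 4.5 Melo, Lopes and Ferreira Revisited

The analysis in [12] distinguishes states where the perturbed policy is known, states where the optimal policy is known, and unobserved states. In that setting there is an exact counterpart of our algorithm, which uses only Gaussian elimination.

**Theorem 9.** *Let the horizon be $H$. Suppose that each state independently reveals its perturbed policy with probability $p>0$, is unobserved with probability $q$, and otherwise reveals its optimal actions. With polynomially many arithmetic operations on the revealed log-probabilities, one can find a set $U$ with*
$$\mathbb E|U|\le d\sum_{h=1}^H(q/p)^h$$
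*and, at each state outside $U$, an action that is optimal for every $\theta$ consistent with the demonstration. In particular, if $p>q$, then $\mathbb E|U|\le dq/(p-q)$, whatever $n$, $k$ and $H$ are.*

*Proof:* The height of a state is the largest number of actions in an episode starting there. We process the states in a fixed order of nondecreasing height. We maintain a linear system whose unknowns are $\theta$ and one scalar $v_y$ for each $y\in U$. We also maintain a linear form $\hat V(x)$ for each processed state. The invariant is that every consistent $\theta$, together with its own optimal values as the $v_y$, solves the system and makes each $\hat V(x)$ equal to its optimal value at $x$.

At a new state $x$, form
$$\hat Q(x,a)=\langle\theta,\phi(x,a)\rangle+\gamma\sum_y\mathsf P(x,a,y)\hat V(y).$$
Call $x$ *open* if some difference $\hat Q(x,a)-\hat Q(x,b)$ is nonconstant on the solutions of the current system.

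If $x$ is open and unobserved, add it to $U$ and set $\hat V(x)=v_x$. In every other case we know an action $a^*$ that is optimal for all consistent $\theta$, either from the constant differences or from the demonstration. Output it and set $\hat V(x)=\hat Q(x,a^*)$. If $x$ is open and reveals its perturbed policy, also add the equations
$$\hat Q(x,a)-\hat Q(x,b)=\eta^{-1}\ln\frac{\pi_\eta(x,a)}{\pi_\eta(x,b)}.$$
These raise the rank of the system by at least one. Each step preserves the invariant.

Among the open states of height at most $h$, let $U_h$ count the unobserved ones and $I_h$ those that reveal their perturbed policy. Whether $x$ is open depends only on what earlier states revealed. Hence $p\,\mathbb EU_h=q\,\mathbb EI_h$. Equations added at heights up to $h$ involve only $\theta$ and unknowns of height less than $h$, so $I_h\le d+U_{h-1}$. Therefore
$$\mathbb EU_h\le\frac qp\,\big(d+\mathbb EU_{h-1}\big),\qquad U_0=0,$$
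which gives the claim. □

For $q=1-p$ and small $p$, the bound is of order $dp^{-H}$. It falls below $n$ at $p\approx(d/n)^{1/H}$, the same density as in Theorem 3.

## 5 A Simple Example

Perturbed policies cannot be replaced by optimal ones in Theorem 9. The following example encodes the iterated tent map, a device familiar from the study of deep networks [21].

Take $\gamma=1$, states $x_1,\dots,x_n$, and two features with weights $(\vartheta,1)$, where $\vartheta$ is uniform on $[0,1]$. At $x_1$, action $1$ pays $\vartheta$, action $0$ pays $1/2$, and both end the episode. At $x_{i+1}$, action $1$ moves to $x_i$ without reward. Action $0$ is the average of the two actions of $x_i$, with an additional reward $4^{-i}/2$.

The differences $z_i=Q^*(x_i,1)-Q^*(x_i,0)$ satisfy
$$z_1=\vartheta-\tfrac12,\qquad z_{i+1}=\tfrac12|z_i|-\tfrac12\,4^{-i}.$$
By induction, $z_i$ is uniform on $[-2\cdot4^{-i},\,2\cdot4^{-i}]$ and independent of the earlier signs. The $n$ optimal actions are therefore independent fair bits.

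If optimal actions are shown at a random two thirds of the states, no learner can do better than guess at the remaining third. If perturbed policies are shown at the same states, Theorem 9 leaves at most two states undetermined on average.

## 6 Concluding Remarks

A reward with $d$ parameters can be learned well enough to predict the demonstrator's choices from about $d$ scattered perturbed actions. Under Assumption 1, a polynomial-time learner can in general realize only the $H$-th root of the resulting saving $n/d$, and our algorithm always realizes that much. The methods of [15, 17] are subject to the same limit whenever they run in polynomial time.

The results have limitations. The transitions are known, and the returned reward is tabular and need not lie in the span of the features. For single perturbed actions, the constant in Theorem 7 grows exponentially with $H$. Theorem 9 requires exact probabilities at the demonstrated states.

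Two questions remain open. For single perturbed actions and large $\gamma$, part 3 of Theorem 3 does not determine the rate at which the exponent vanishes. We also do not know whether the condition $p>q$ in Theorem 9 is the exact boundary for an efficient guarantee independent of the horizon, or whether such a guarantee holds in MDPs with cycles.

## References

[1] P. Abbeel and A. Ng, 'Apprenticeship learning via inverse reinforcement learning', in *ICML*, (2004).

[2] J. Bagnell, S. Kakade, A. Ng, and J. Schneider, 'Policy search by dynamic programming', in *NIPS*, (2003).

[3] A. Bärmann, S. Pokutta, and O. Schneider, 'Emulating the expert: Inverse optimization through online learning', in *ICML*, (2017).

[4] H. Cao, S. Cohen, and Ł. Szpruch, 'Identifiability in inverse reinforcement learning', in *NeurIPS*, (2021).

[5] A. Daniely and G. Vardi, 'From local pseudorandom generators to hardness of learning', in *COLT*, (2021).

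[6] S. Decatur, O. Goldreich, and D. Ron, 'Computational sample complexity', *SIAM J. Computing*, vol. 29, (1999).

[7] R. Fonteneau, S. Murphy, L. Wehenkel, and D. Ernst, 'Batch mode reinforcement learning based on the synthesis of artificial trajectories', *Annals of Operations Research*, vol. 208, (2013).

[8] O. Goldreich, 'Candidate one-way functions based on expander graphs', ECCC TR00-090, (2000).

[9] O. Goldreich, S. Goldwasser, and S. Micali, 'How to construct random functions', *J. ACM*, vol. 33, (1986).

[10] S. Hirahara and M. Nanashima, 'Learning versus pseudorandom generators in constant parallel time', ECCC TR22-164, (2022).

[11] S. Kakade, A. Kalai, V. Kanade, and O. Shamir, 'Efficient learning of generalized linear and single index models with isotonic regression', in *NIPS*, (2011).

[12] F. Melo, M. Lopes, and R. Ferreira, 'Analysis of inverse reinforcement learning with perturbed demonstrations', in *ECAI*, (2010).

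[13] A. Metelli, F. Lazzati, and M. Restelli, 'Towards theoretical understanding of inverse reinforcement learning', in *ICML*, (2023).

[14] A. Moulin, G. Neu, and L. Viano, 'Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs', in *NeurIPS*, (2025).

[15] G. Neu and C. Szepesvári, 'Apprenticeship learning using inverse reinforcement learning and gradient methods', in *UAI*, (2007).

[16] A. Ng and S. Russell, 'Algorithms for inverse reinforcement learning', in *ICML*, (2000).

[17] D. Ramachandran and E. Amir, 'Bayesian inverse reinforcement learning', in *IJCAI*, (2007).

[18] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. Foster, 'Computational-statistical tradeoffs at the next-token prediction barrier', in *COLT*, (2025).

[19] A. Schlaginhaufen and M. Kamgarpour, 'Fast rates for inverse reinforcement learning', arXiv:2605.14599, (2026).

[20] U. Syed and R. Schapire, 'A game-theoretic approach to apprenticeship learning', in *NIPS*, (2007).

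[21] M. Telgarsky, 'Benefits of depth in neural networks', in *COLT*, (2016).

[22] Y. Yang and A. Barron, 'Information-theoretic determination of minimax rates of convergence', *Annals of Statistics*, vol. 27, (1999).

[23] L. Zhao, M. Wang, and Y. Bai, 'Is inverse reinforcement learning harder than standard reinforcement learning? A theoretical perspective', arXiv:2312.00054, (2023).
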